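# The Stein Effect in ART: Which Data Splits Rule Out Negative Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learning method is safe if it never does worse than ignoring the auxiliary data. The known guarantee for the ART pipeline is weaker: it allows a positive penalty, and its benchmark uses only part of the primary data. We ask whether ART, averaged over data splits, dominates least squares fitted on all the primary data. In the Gaussian limit of linear regression with $p$ coefficients and $M$ auxiliary data sets, the answer depends on the fraction $t\le 1/2$ of the data that is held out. ART dominates, however biased the auxiliary data are, when
$$(\log M)^2/p\ \lesssim\ t\ \lesssim\ (p\log M)^{-1/4},$$
and it can suffer negative transfer outside this window. We determine both edges up to powers of $\log\log M$. Up to such factors, a safe split therefore exists exactly when $p\gtrsim(\log M)^3$. The recommended half split can nearly double the risk in high dimension, and the simplified form of ART is unsafe for every split.

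## 1 Introduction

Small studies are often accompanied by larger data sets collected under somewhat different conditions. Borrowing from them reduces variance but introduces a bias of unknown size. An analyst would like to know in advance that borrowing cannot increase the risk, that is, that there is no negative transfer.

The Adaptive Robust Transfer learning (ART) pipeline of Wang, Wu and Ye (2023) was designed with this aim. It splits the primary data, stacks the training part with each auxiliary data set, and mixes the fitted models by progressive exponential weights computed on the other part. Its authors bound the risk by that of the no-transfer model plus a penalty of order $(\log M)/n$. The penalty is positive, and the no-transfer model sees only the training part. In a parametric problem, both concessions have the same order as the whole estimation error. Yet in their Example 4.1.1, ART stays below least squares at every discrepancy they try. When is this true for all discrepancies?

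The literature on exponential weights does not answer this question. The bounds for progressive mixtures (Yang, 2001; Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008) have positive remainders. So does the recent bound of Høgsgaard, Rebeschini and Wegel (2026), who showed for bounded losses that progressive averaging is unnecessary for the optimal rate. Exact domination is known for estimators built on the idea of James and Stein (1961). Green and Strawderman (1991), Chen, Owen and Shi (2015) and Wang and Lin (2026) shrink toward auxiliary data. George (1986) and Bhagwat, Strawderman and George (2026) shrink toward several targets. Hansen (2014) and Chen, Klusowski and Tan (2023) prove dominance results for averages of nested regressions weighted by in-sample criteria. Hirano and Wright (2017) represent split-sample procedures through a Brownian bridge and improve them by averaging the bridge out, a representation that we use. We know of no theorem in which a rule weighted by held-out losses dominates full-sample least squares.

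In this work, we show that ART has a Stein effect of its own, and we locate the splits for which it occurs. The positive result allows nonlinear candidates, such as the lasso on stacked data. The matching negative results need only stacked least squares.

Section 2 defines the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Methodology

We first recall ART with squared loss and equal prior weights. Order the $n$ primary observations at random and hold out the last $\lfloor tn\rfloor$. Fit candidate $0$ on the remaining observations, and candidate $m\in\{1,\dots,M\}$ on those observations stacked with the $m$th auxiliary data set. For each $0\le i<\lfloor tn\rfloor$, give each candidate a weight proportional to $\exp(-\lambda\times\text{its loss on the first }i\text{ held-out observations})$. Mix the candidates using the average of these weight vectors. Wang, Wu and Ye recommend $t=1/2$ and suggest repeating the split. As in Yang (2001), we average the outputs over orderings.

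For linear regression with noise variance $\sigma^2$, this procedure converges to Algorithm 1 below with $\eta=2\lambda\sigma^2$ (Proposition 2). We observe
$$Y(s)=s\theta+W(s),\qquad 0\le s\le1,$$
where $W$ is a standard Brownian motion in $\mathbb R^p$. Least squares on all the primary data is $X=Y(1)\sim \mathrm N(\theta,I_p)$, which has quadratic risk $p$. We condition on the auxiliary data, so the candidates are fixed maps $g_m:\mathbb R^p\to\mathbb R^p$, with $g_0(u)=u$. Put $d_m(u)=g_m(u)-u$.

> **Algorithm 1: ART in the Gaussian model**
>
> **Input:** $t\in(0,1/2]$, $\tau=1-t$, $\eta>0$, and maps $g_0,\dots,g_M$.
>
> 1. Compute the training estimate $U=Y(\tau)/\tau$.
> 2. For $0\le s\le t$, put $\xi_s=Y(\tau+s)-Y(\tau)-sU$ and
> $$S_m(s)=\langle d_m(U),\xi_s\rangle-\frac s2|d_m(U)|^2,\qquad w_m(s)=\frac{e^{\eta S_m(s)}}{\sum_{j=0}^Me^{\eta S_j(s)}}.$$
> 3. Average over time and over splits:
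> $$\delta(X)=E\Big[\frac1t\int_0^t\sum_{m=0}^Mw_m(s)\,g_m(U)\,ds\ \Big|\ X\Big].$$

**Remark 1.** Put $\kappa=\sqrt{t/\tau}$. A covariance calculation shows that, for each fixed $s$,
$$U=X+\kappa G,\qquad \xi_s=-\frac{s}{\sqrt{\tau t}}\,G+\sqrt{s(1-s/t)}\,G', \tag{1}$$
where $G,G'$ are standard normal and $X,G,G'$ are independent. In particular $\xi_s\sim \mathrm N(0,(s+s^2/\tau)I_p)$, and $s\le s+s^2/\tau\le2s$. By (1), $\delta$ can be computed from $X$ by simulation. Our theorems are thus finite-sample statements in any full-rank Gaussian linear model with fixed design and known variance.

**Remark 2.** Stacking with an auxiliary data set that has normalized Gram matrix $\Gamma_m$ and least squares estimate $\alpha_m$ gives
$$g_m(u)=\arg\min_y\big\{\tau|u-y|^2+(y-\alpha_m)^\top\Gamma_m(y-\alpha_m)+\mathrm{pen}(y)\big\}, \tag{2}$$
where the convex penalty is optional. With no penalty and $\Gamma_m=\omega I_p$, this becomes
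$$g_m(u)=(1-\rho)u+a_m, \tag{3}$$
where $\rho=\omega/(\tau+\omega)$ and $a_m=\rho\alpha_m$.

**Definition 1.** Let $R(\theta)=E|\delta(X)-\theta|^2$. ART has *negative transfer* at $\theta$ if $R(\theta)>p$. It is *safe* if this happens at no $\theta$.

## 3 Theory

Write $|\cdot|$ for the Euclidean norm, and put
$$\ell=\log(eM),\qquad L=\log(e\ell).$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on $\eta$ and on the numbers $K,\rho$ below. The values of $c$ and $C$ may change from line to line.

### 3.1 ART without negative transfer

**Assumption 1.** There are $\rho\in(0,1]$ and $K\ge\rho$ such that, for each $m\ge1$, the map $d_m$ is $K$-Lipschitz and $\operatorname{div}g_m\le(1-\rho)p$ almost everywhere.

The assumption says that each candidate saves a fixed fraction of the degrees of freedom. It places no limit on bias. If $\Gamma_m\succeq\omega I_p$, strong convexity makes (2) Lipschitz with constant $1/(1+\omega)$, so the assumption holds with $K=2$ and $\rho=\omega/(1+\omega)$. Some saving is needed: with the single candidate $g_1(u)=u+a$, ART adds a constant bias to $X$.

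**Theorem 1.** *There is $C_1$ such that, under Assumption 1, if*
$$\frac{C_1\ell^2L^{3/2}}{p}\ \le\ t\ \le\ \frac{1}{C_1(p\ell)^{1/4}}, \tag{4}$$
*then $R(\theta)<p$ for every $\theta\in\mathbb R^p$.*

Informally, a candidate at a large distance $r$ from $U$ keeps appreciable weight until time $s\approx r^{-2}$. Its averaged weight is then of order $1/(tr^2)$, which has the form of a James–Stein factor. If $t$ is too small, this factor is too large. A large $t$ is harmful for another reason: validation compares the candidates with $U$, whose risk is $p/\tau$, and so accepts some that are worse than $X$. Chen, Owen and Shi (2015) noticed this tendency for cross-validation in a scalar model.

Safety is compatible with adaptation. The next bound is the usual progressive mixture inequality, written in continuous time.

**Proposition 1.** *If $\eta\le1$, then $R(\theta)\le\min_mE|g_m(U)-\theta|^2+2\ell/(\eta t)$.*

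**Remark 3.** If $p\ge C(\ell L)^3$, then $t=\sqrt{\ell/p}$ satisfies (4). By (1), $E|g_m(U)-g_m(X)|^2\le Ctp$. For this $t$ and $\eta\le1$, ART therefore satisfies both $R(\theta)<p$ and
$$R(\theta)^{1/2}\le\min_m\big(E|g_m(X)-\theta|^2\big)^{1/2}+C(p\ell)^{1/4}.$$

### 3.2 ART outside the window

**Theorem 2.** *Fix $\rho\in(0,1]$ and consider candidates of the form (3).*

*(a) There is $C_2$ such that, for all $p$, $M$ and $t\in(0,1/2]$ with*
$$t\le\frac{\ell^2}{C_2Lp}\qquad\text{or}\qquad t\ge\frac{C_2L^{1/2}}{(p\ell)^{1/4}},$$
*there are $a_1,\dots,a_M$ for which $R(0)>p$.*

*(b) For fixed $t$ and $M$,*
$$\liminf_{p\to\infty}\ \sup_{a_1,\dots,a_M}\frac{R(0)}p\ \ge\ 1+\rho(2-\rho)\frac{t}{1-t}.$$

For bounded $M$, the safe window is thus $p^{-1}\lesssim t\lesssim p^{-1/4}$, with both edges sharp up to constants. For the half split and auxiliary samples as large as the primary sample, $\rho=2/3$ and the ratio in (b) is $17/9$. The ratio tends to $2$ as the auxiliary samples grow.

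Comparing the endpoints in Theorems 1 and 2(a) gives the critical dimension.

**Corollary 1.** *If $p\ge C_1^{8/3}\ell^3L^2$, some $t$ makes ART safe for all candidates satisfying Assumption 1. If $p\le C_2^{-8/3}\ell^3L^{-2}$, no $t\le1/2$ does.*

### 3.3 Simplified ART

To save computation, Wang, Wu and Ye (2023, Remark 1) suggest using only the final weights, which here are $w_m(t)$. This removes the Stein effect, and so does any burn-in period.

**Theorem 3.** *In step 3 of Algorithm 1, replace the uniform distribution of $s$ by any distribution on $[s_*,t]$ with $s_*>0$. If $g_1,\dots,g_M$ have Lipschitz constants less than one, then for all $p,M,t,\eta$,*
$$\int_{\mathbb R^p}\{R(\theta)-p\}\,d\theta=\int_{\mathbb R^p}|\delta(x)-x|^2\,dx .$$
*Hence this estimator has negative transfer at some $\theta$ unless it equals $X$ almost everywhere.*

### 3.4 ART for regression

Let $y_i=\beta^\top x_i+\sigma\epsilon_i$, $i\le n$, be i.i.d., with $p,M,t,\lambda$ fixed. Suppose that $x_i$ has a density and $Ex_ix_i^\top=I_p$, and that $\epsilon_i$ is independent of $x_i$ with mean $0$ and variance $1$. Let the auxiliary data be nonrandom, with Gram matrices $H_m$ and least squares estimates $\hat\beta_m$ satisfying
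$$H_m/n\to\Gamma_m\succ0,\qquad \sqrt n(\hat\beta_m-\beta)/\sigma\to\alpha_m .$$
Let $\tilde\beta$ be the output of discrete ART with least squares, averaged over all orderings.

**Proposition 2.** *The vector $\sqrt n(\tilde\beta-\beta)/\sigma$ converges in law to $\delta(X)$, with $\theta=0$, $\eta=2\lambda\sigma^2$ and the unpenalized candidates (2).*

Theorems 1 and 2 therefore describe the local asymptotic risk of the original pipeline, in the truncated-loss sense used by Hansen (2014). This requires neither Gaussian noise nor knowledge of $\sigma$. For the discrete algorithm, some restriction on the discrepancies is unavoidable: its first weight vector ignores the data, so at fixed $n$ its risk is unbounded in $|\hat\beta_m-\beta|$.

## 4 Conclusion

ART can exclude negative transfer altogether, provided that it keeps its earliest weights and holds out a suitable fraction of the data. That fraction shrinks with the dimension. A gap of powers of $\log\log M$ remains between our necessary and sufficient conditions. We have not optimized the constants, so the results do not decide what happens at a given small dimension such as $p=10$.

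## Appendix A: Technical Proofs

Put $N=tp$. Draw $s$ uniformly from $(0,t)$, independently of $Y$, and then draw an index $J$ with probabilities $w_m(s)$. Abbreviate $\xi_s,S_m(s),w_m(s),d_m(U)$ to $\xi,S_m,w_m,d_m$. Then
$$\delta(x)=x+h(x),\qquad h(x)=E[d_J\mid X=x].$$

### A.1 Proof of Theorem 1

By taking $C_1$ large, we make $t$, $\ell^2/N$ and $(\ell\log N)/N$ as small as needed. The constants $c,C,C_0$ do not depend on $C_1$.

In representation (1), $\xi$ does not involve $X$. The function $\bar d=\sum_mw_md_m$ is locally Lipschitz in $X$, with polynomially bounded derivatives. Apply Stein's identity $E\langle F(X),X-\theta\rangle=E\operatorname{div}F(X)$ (Stein, 1981) to $\bar d$, given $(G,G',s)$. This yields $R(\theta)-p=E\Psi(X)$, where
$$\Psi(x)=|h(x)|^2+2E\operatorname{div}d_J+2\eta Q,\qquad Q=E\langle d_J-\bar d,\nabla S_J\rangle,$$
and $\nabla S_m=(\nabla d_m)^\top(\xi-sd_m)$. In this display and the rest of A.1, probabilities and expectations are conditional on $X=x$. We show that $\Psi(x)<0$ for every $x$.

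Define
$$\mu_m=Ed_m,\qquad \zeta_m=d_m-\mu_m,\qquad A_m=-E\operatorname{div}d_m,\qquad \gamma_m=2A_m-|\mu_m|^2 .$$
All four vanish for $m=0$. For $m\ge1$ we have $\rho p\le A_m\le Kp$.

**Lemma 1.** *There is a random variable $Z\ge1$, with $P(Z>z\mid s)\le e^{-z/2}$ for $z\ge C_0\ell$, such that for all $m$:*

(i) $|\xi|^2\le Cs(p+Z)$, $\ |\zeta_m|^2\le Ct(p+Z)$, and $|\langle\mu_m,\xi\rangle|\le C|\mu_m|\sqrt{sZ}$;

(ii) $\operatorname{div}d_m\le-A_m+C(\sqrt{pZ}+Z)$;

(iii) $|S_m-\langle\mu_m,\xi\rangle-s\gamma_m/2|\le C(Z+sN+st|\mu_m|^2)$;

(iv) $S_J\ge S_m-Z/\eta$.

*Proof.* Let $Z$ be the least number in $[1,\infty)$ for which all these bounds hold. Fix $s$ and $z\ge1$. The indices with $S_j<\max_mS_m-z/\eta$ have total weight at most $Me^{-z}$, which handles (iv). By a union bound, it remains to show that (i)–(iii), with $z$ in place of $Z$, hold for one fixed $m$ with probability at least $1-Ce^{-z}$. Each random bound below holds with such a probability.

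Write $\zeta_m=K\kappa f(G)$. The field $f$ is $1$-Lipschitz and centered, so $|f(G)|\le|G|+\sqrt p$. Also $K\operatorname{div}f=\operatorname{div}d_m$. Gaussian concentration gives (i), together with
$$|\langle\mu_m,\zeta_m\rangle|\le C|\mu_m|\sqrt{tz},\qquad |\langle\zeta_m,G'\rangle|\le C\sqrt{t(p+z)z}.$$
We have $4\langle f,G\rangle=|f+G|^2-|f-G|^2$, and both norms are $2$-Lipschitz functions of $G$ with mean at most $3\sqrt p$. Stein's identity gives $E\langle f,G\rangle=-A_m/K$. Hence concentration also gives
$$|\langle f,G\rangle+A_m/K|\le C(\sqrt{pz}+z). \tag{5}$$

For (ii) we use a Gaussian change of variables, as in Ramer (1974); Bellec and Zhang (2021) give related variance bounds. For $0<u\le1/2$, the map $y\mapsto y+uf(y)$ is a bi-Lipschitz bijection, so
$$E\big[\det(I+u\nabla f)\exp\{-u\langle f,G\rangle-u^2|f|^2/2\}\big]=1.$$
The power series of the logarithm gives $\log\det(I+u\nabla f)\ge u\operatorname{div}f-u^2p$. By Markov's inequality,
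$$\operatorname{div}f\le\langle f,G\rangle+u(p+|f|^2/2)+z/u.$$
Taking $u=\min(1/2,\sqrt{z/p})$ and using (5) proves (ii).

For (iii), expand
$$S_m-\langle\mu_m,\xi\rangle-\frac s2\gamma_m=\big(\langle\zeta_m,\xi\rangle-sA_m\big)-s\langle\mu_m,\zeta_m\rangle-\frac s2|\zeta_m|^2 .$$
By (1) and (5), $\langle\zeta_m,\xi\rangle$ differs from $sA_m/\tau$ by at most $Cs(\sqrt{pz}+z)+C\sqrt{st(p+z)z}$. Also $sA_m/\tau-sA_m\le CsN$. Since $s\le t$, we have $s\sqrt{pz}\le sN+z$ and $s|\mu_m|\sqrt{tz}\le st|\mu_m|^2+z$. These bounds give (iii). ∎

Note that $E[Z\mid s]\le C\ell$. Combining (i), (iii) and (iv) with $S_0=0$ gives
$$\frac s2|\mu_J|^2\le sA_J+C|\mu_J|\sqrt{sZ}+C(Z+sN+st|\mu_J|^2).$$
On $\{J\ne0\}$ we have $N\le tA_J/\rho$. Since $t$ is small, it follows that
$$|\mu_J|^2\le3A_J+\frac{CZ}{s},\qquad |d_J|\le2\sqrt{A_J}+C\sqrt{\frac Zs},\qquad |\nabla S_J|^2\le Cs(p+Z). \tag{6}$$
All three left sides vanish on $\{J=0\}$. Let $q=P(J\neq0)$, which is positive.

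**Case 1: $q\le1/8$.** We first prove
$$E[Z;J\ne0]\le C\sqrt N\,q,\qquad E[\sqrt{Z/s};J\ne0]\le CN^{1/4}\sqrt{q/t}. \tag{7}$$
Let $r^2=p+\min_{m\ge1}|\mu_m|^2$. Apply (i) and (iii) to a minimizing candidate $m$ alone, so that the lemma is used with $\ell=1$. This gives $E[|S_m|\mid s]\le C$ for $s\le r^{-2}$, and $r^{-2}\le t$. Since $1-w_0\ge1/(1+e^{-\eta S_m})$, we obtain $q\ge c/(tr^2)$.

On $\mathcal B=\{J\ne0,\ Z>\sqrt N\}$, (6) gives $sr^2\le C(N+Z)\le CZ^2$. As $\sqrt N\ge C_0\ell$, the tail bound for $Z$ yields $E[Z;\mathcal B\mid s]\le Ce^{-cr\sqrt s}$. Integrating over $s$,
$$E[Z;\mathcal B]\le\frac{C}{tr^2}\le Cq,\qquad E[\sqrt{Z/s};\mathcal B]\le\frac C{tr}\le C\sqrt{q/t}.$$
On the rest of $\{J\neq0\}$ we have $Z\le\sqrt N$. Moreover, by rearrangement,
$$E[s^{-1/2};J\ne0]\le t^{-1}\int_0^{qt}s^{-1/2}ds=2\sqrt{q/t}.$$
This proves (7).

Put $A=EA_J\ge\rho pq$, so that $q/t\le A/(\rho N)$. By (6), (7), (ii) and the Cauchy–Schwarz inequality,
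$$|h|\le2\sqrt{qA}+CN^{1/4}\sqrt{q/t}\le\sqrt A\,(2\sqrt q+CN^{-1/4})\le\sqrt A,$$
$$E\operatorname{div}d_J\le-A+Cq(\sqrt p\,N^{1/4}+\sqrt N)\le-A+CAN^{-1/4},$$
$$Q\le\big(E[s|d_J|^2]\;E[|\nabla S_J|^2/s]\big)^{1/2}\le C\sqrt{Nq\cdot pq}\le CA\sqrt t.$$
The last line uses $\sum_mw_m|d_m-\bar d|^2\le\sum_mw_m|d_m|^2$. Hence $\Psi\le-A+CA(N^{-1/4}+\sqrt t)<0$.

**Case 2: $q>1/8$.** Put $s_1=\ell/p$. Let $J'=J$ if $s\ge s_1$, and $J'=0$ otherwise. Define
$$\nu=E\mu_{J'},\qquad V=E|\mu_{J'}-\nu|^2,\qquad \mathcal E=N+\frac\ell t\log N .$$
The ratio $\mathcal E/p$ is small, and $\sqrt{p\ell}\le\mathcal E$.

*Step 1: reduction to $\nu$ and $V$.* By (6), $|\nu|\le C\sqrt p$ and $E[|\mu_J|;s<s_1]\le C\ell/(t\sqrt p)$. Each one-dimensional projection of $\zeta_m$ is a centered $K\kappa$-Lipschitz function of $G$. The sub-Gaussian maximal inequality therefore gives $|E\zeta_J|\le C\sqrt{t\ell}$. Thus $|h-\nu|\le C\mathcal E/\sqrt p$, and $|h|^2\le|\nu|^2+C\mathcal E$. By (ii), $E\operatorname{div}d_J\le-EA_{J'}+C\mathcal E$.

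By (6) and Cauchy–Schwarz, the event $\{s<s_1\}$ contributes at most $C\sqrt{p\ell}$ to $Q$. On its complement,
$$E[|d_J-\bar d|^2;s\ge s_1]\le E[|d_J-\nu|^2;s\ge s_1]\le2V+CN,$$
while $E|\nabla S_J|^2\le CN$. Hence $2\eta Q\le V/2+C\mathcal E$, and
$$\Psi\le|\nu|^2-2EA_{J'}+\frac V2+C\mathcal E=-E\gamma_{J'}-\frac V2+C\mathcal E. \tag{8}$$

*Step 2: comparison with the best candidate.* Let $m_*$ maximize $\gamma_m$, and put $\gamma_*=\gamma_{m_*}$. Since $\gamma_*\ge\gamma_0=0$, we have $|\mu_{m_*}|^2\le2Kp$. For $m\in\{0,m_*\}$, parts (iii) and (iv) together with (6) give
$$\langle\mu_J,\xi\rangle+\frac s2\gamma_J\ge\langle\mu_m,\xi\rangle+\frac s2\gamma_m-C(Z+sN). \tag{9}$$
Put $V_s=E[|\mu_J-\nu|^2\mid s]$, so that $t^{-1}\int_{s_1}^tV_s\,ds\le V$. The largest squared projection of $\xi$ on the directions of the fixed vectors $\mu_m-\nu$ has conditional mean at most $Cs\ell$. By Cauchy–Schwarz,
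$$E\big[|\langle\mu_J-\nu,\xi\rangle|\ \big|\ s\big]\le C\sqrt{s\ell V_s}. \tag{10}$$
Take conditional expectations in (9) with $m=m_*$. Since $\xi$ is centered, (10) gives
$$E[\gamma_J\mid s]\ge\gamma_*-V_s/4-C(\ell/s+N).$$
Integrate over $[s_1,t]$, noting that $s_1\le t/2$, and substitute into (8):
$$\Psi\le-\gamma_*/2-V/4+C\mathcal E. \tag{11}$$

*Step 3: comparison with the baseline at an intermediate time.* Suppose that $\Psi\ge0$. Then (11) gives $\gamma_*+V\le C\mathcal E$, and the first expression in (8) gives
$$|\nu|^2\ge2\rho p(1/8-\ell/N)-C\mathcal E\ge\rho p/8.$$
By (9) with $m=0$,
$$(-\langle\nu,\xi\rangle)_+\le|\langle\mu_J-\nu,\xi\rangle|+s\gamma_*/2+C(Z+sN).$$
Given $s$, the left side has mean at least $|\nu|\sqrt{s/(2\pi)}$. Using (10) and squaring, we get
$$p\le C(\ell V_s+s\mathcal E^2+\ell^2/s).$$
Let $s_0=\sqrt{\ell t/\mathcal E}$. Since $\ell/t\le\mathcal E\le p$ and $N\ge4\ell$, we have $2s_1\le s_0\le t$. Average the last display over $s\in[s_0/2,s_0]$, where the average of $V_s$ is at most $2tV/s_0$. This gives $p\le C\sqrt{\ell t\mathcal E^3}$, and hence
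$$1\le C\Big(t^4p\ell+\frac{\ell^4\log^3N}{N^2}\Big).$$
The function $(\log^3N)/N^2$ decreases for $N\ge e^{3/2}$. By (4), the right side is therefore at most $C\{C_1^{-4}+C_1^{-2}(4+\log C_1)^3\}$. This is a contradiction for large $C_1$. ∎

### A.2 Proof of Proposition 1

Let $F_s=\eta^{-1}\log\{(M+1)^{-1}\sum_me^{\eta S_m(s)}\}$ and $\bar d=\sum_mw_md_m$. Given $U$, Itô's formula shows that $F$ has drift
$$\langle\bar d,\theta-U\rangle-\frac{|\bar d|^2}2-\frac{1-\eta}2\sum_mw_m|d_m-\bar d|^2\ \le\ \frac{|U-\theta|^2-|U+\bar d-\theta|^2}2 .$$
Also $F_0=0$, $F_t\ge S_m(t)-\ell/\eta$, and $ES_m(t)=\frac t2E(|U-\theta|^2-|g_m(U)-\theta|^2)$. Thus
$$\frac1t\int_0^tE|U+\bar d-\theta|^2ds\le E|g_m(U)-\theta|^2+\frac{2\ell}{\eta t}.$$
Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\theta=0$ and $b=\rho(2-\rho)$. The Brownian motion $B_s=W(\tau+s)-W(\tau)$ is independent of $U\sim\mathrm N(0,I_p/\tau)$, and
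$$S_m=\langle a_m-\rho U,B_s\rangle+\frac s2\Delta_m,\qquad \Delta_m=b|U|^2-2(1-\rho)\langle U,a_m\rangle-|a_m|^2.$$
Write $|a_1|^2=bp(1+\varepsilon)$, where $\varepsilon>0$. Since $g_1$ is affine, $\delta(X)=g_1(X)+E[g_J(U)-g_1(U)\mid X]$. Therefore
$$R(0)\ge p+bp\varepsilon+2E\langle g_J(U)-g_1(U),g_1(X)\rangle.$$
On $\{J=0\}$, the inner product is at most $C(|a_1|^2+|U|^2+|X|^2)$ in absolute value. The variable $|U|^2+|X|^2$ has mean at most $3p$ and variance at most $Cp$, so $E(|U|^2+|X|^2-6p)_+\le C$. It follows that
$$R(0)-p\ge bp\varepsilon-Cp(1+\varepsilon)P(J=0)-C+2E[\langle a_J-a_1,g_1(X)\rangle;J\ne0]. \tag{12}$$
In Steps 1 and 2 all the $a_m$ are equal, so the last term vanishes.

**Step 1: small $t$.** Suppose that $N\le c_*\ell^2/L$, where $c_*\le1$ will be chosen small.

First let $M>M_0$, and take $\varepsilon=\ell/(2\eta N)$. By Gaussian and chi-squared tail bounds, with probability at least $1-Ce^{-z}$,
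$$S_1\ge-N\varepsilon/2-C\sqrt{zN(1+\varepsilon)}-Cz.$$
Take $z=2L$. For small $c_*$ and large $M_0$, this gives $\eta S_1\ge-\ell/2$, so $w_0\le e^{\ell/2}/M=e^{1-\ell/2}$. Thus $P(J=0)\le C\ell^{-2}$. Since $(1+\varepsilon)/\varepsilon\le C\ell$ and $p\varepsilon\ge\ell/\eta$, the right side of (12) is positive when $M_0$ is large.

Now let $M\le M_0$. Decreasing $c_*$ makes $N$ as small as we like. Take $|a_1|^2=1/t=p/N$. Then $E|S_1|\le C$, so $P(J\ne0)\ge c$. The bias of $\delta$ in the direction of $a_1$ is at least $c\sqrt{p/N}-\sqrt2$, which exceeds $\sqrt p$. Hence $R(0)>p$.

**Step 2: proof of (b).** Fix $u\in(0,1)$ and take $\varepsilon=ut/\tau$. In this step constants may depend on $u$. We have $E\Delta_1\ge(1-u)bN$ and $\operatorname{Var}\Delta_1\le Cp$. By Chebyshev's inequality, the event $\{\Delta_1\ge cN,\ |U|^2\le4p\}$ has probability at least $1-C/(tN)$.

On this event, $S_1$ is conditionally normal with mean at least $csN$ and variance at most $Csp$. Since $w_0\le\min(1,e^{-\eta S_1})$,
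$$E[w_0\mid U,s]\le2e^{-cstN}. \tag{13}$$
Thus $P(J=0)\le C/(t^2N)$, and (12) gives
$$R(0)/p\ge1+ubt/\tau-C/(t^2N). \tag{14}$$
Let $p\to\infty$ and then $u\to1$.

**Step 3: large $t$.** The second condition in (a) says that $D=t^3N\ell/L^2\ge C_2^4$. By Step 1 we may assume $N>c_*\ell^2/L$. Then $(t^2N/L)^3\ge c_*D^2$ and $(tN/\ell)^3\ge c_*^2D$. Taking $C_2$ large therefore makes
$$\chi=\frac{L^2}{t^3N\ell}+\frac L{t^2N}+\frac\ell{tN}$$
as small as we like. If $M\le M_1$, for a constant $M_1$ to be fixed next, then $t^3N$ is large and (14) with $u=1/2$ finishes the proof.

For $M>M_1$ we add a cluster of candidates that suppresses the baseline at early times. Put $k=\lfloor\log_2(M-1)\rfloor\asymp\ell$ and $v=800pL/k$. Choose $M_1$ so that $v\le bp$. Since $\chi$ is small, $k<p$. Define $r,r'>0$ by
$$r^2=bp(1+t/4),\qquad r'^2+v=bp(1+t/2).$$
Let $a_1=(r,0,\dots,0)$, so that $\varepsilon=t/4$. To a set $\mathcal C$ of $2^k$ other indices, assign the vectors
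$$\big(r',\ \pm\sqrt{v/k},\dots,\pm\sqrt{v/k},\ 0,\dots,0\big)$$
with all $2^k$ sign patterns. Set any remaining $a_m$ equal to $a_1$. Then $r|r'-r|\le v+N$, and for a standard normal vector $G$,
$$E\max_{m\in\mathcal C}\langle a_m-a_1,G\rangle^2\le C(p+vk)\le CpL. \tag{15}$$
For $m\in\mathcal C$, we have $E\Delta_m\ge bN/2$ and $E(\Delta_1-\Delta_m)=bN/4$. By (15) and Chebyshev's inequality, the event
$$\mathcal G=\{|U|^2\le4p,\ \text{and}\ \Delta_m\ge0,\ \Delta_1-\Delta_m\ge bN/8\ \text{for all }m\in\mathcal C\}$$
has probability at least $1-CL/(tN)$.

*Weight of the baseline.* On $\mathcal G$,
$$\max_{m\in\mathcal C}S_m\ge\langle(r',0,\dots,0)-\rho U,B_s\rangle+\sqrt{v/k}\sum_{j=2}^{k+1}|B_{s,j}|.$$
The second term is at least $\frac12\sqrt{svk}$, except with probability $e^{-ck}$. The first is conditionally normal with variance at most $12sp$, so it is at least $-\frac14\sqrt{svk}$, except with probability $e^{-2L}$. Therefore
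$$E[w_0\mid U,s]\le C\ell^{-2}+e^{-c\sqrt{sp}}.$$
Bound (13) also holds on $\mathcal G$. Using $\min(y,y')\le\sqrt{yy'}$, we get $E[w_0\mid U,s]\le C\ell^{-1}e^{-cstN}+e^{-c\sqrt{sp}}$. Averaging over $s$ and adding $P(\mathcal G^c)$,
$$P(J=0)\le\frac C{\ell t^2N}+\frac{CL}{tN}\le Ct\chi. \tag{16}$$

*Weight of the cluster.* Let $H=\max_{m\in\mathcal C}\langle a_m-a_1,B_s\rangle/\sqrt s$. Its conditional law does not depend on $s$, and $EH^2\le CpL$ by (15). On $\mathcal G$,
$$\sum_{m\in\mathcal C}w_m\le2^k\exp\{\eta(\sqrt sH-bsN/16)\}.$$
This sum is therefore at most $1\{H^2\ge csN^2\}+\min(1,2^ke^{-csN})$. Averaging over $s$ and adding $P(\mathcal G^c)$,
$$P(J\in\mathcal C)\le\frac{CL}{t^2N}+\frac{C\ell}{tN}.$$

By (15), the last term of (12) is at least $-2(v+N)P(J\in\mathcal C)-C\sqrt{pL}$. Since $v/N\le CL/(t\ell)$ and $pL/N^2\le\chi$, this is at least $-CN\sqrt\chi$. Together with (16) and $1/N\le\chi$, (12) now gives
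$$R(0)-p\ge N(b/4-C\sqrt\chi)>0.\qquad∎$$

### A.4 Proof of Theorem 3

In this proof constants may depend on all parameters. For $m\ge1$, contractivity gives $|d_m(u)|\ge c|u|-C$. Since $S_m\le|d_m||\xi|-s|d_m|^2/2$ and $s\ge s_*$,
$$w_m\le e^{-\eta s_*|d_m|^2/4}+1\{|d_m|\le4|\xi|/s_*\}.$$
Given $(G,G',s)$, the integral of $w_m|d_m(x+\kappa G)|$ over $x$ is thus bounded by a polynomial in $|\xi|$. Hence $h$ is Lebesgue integrable. With $G$ standard normal,
$$R(\theta)-p=E|h(\theta+G)|^2+2E\langle h(\theta+G),G\rangle.$$
Integrate over $\theta$. The first term gives $\int|h|^2$. By Fubini's theorem, the second gives $2\langle\int h,EG\rangle=0$. ∎

### A.5 Proof of Proposition 2

For an ordering $\pi$, let $\Theta_n(\pi)$ be the ART output, centered at $\beta$ and multiplied by $\sqrt n/\sigma$. Put
$$Y_n^\pi(s)=n^{-1/2}\sum_{i\le sn}x_{\pi(i)}\epsilon_{\pi(i)}.$$
Take $k$ independent uniform orderings. The first $sn$ indices of one and the first $s'n$ of another have $ss'n+o_P(n)$ indices in common. The central limit theorem, applied given the orderings, and Donsker's theorem show that the $k$ processes $Y_n^\pi$ converge jointly to standard Brownian motions with cross-covariance $ss'I_p$. These motions share their endpoint $X$ and are independent given $X$.

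The partial Gram matrices divided by $n$ converge in probability to $sI_p$, uniformly in $s$. Hence the rescaled candidates converge to $(\tau I_p+\Gamma_m)^{-1}(\tau U+\Gamma_m\alpha_m)=g_m(U)$. Expanding the squared loss shows that their log weight ratios to candidate $0$ converge to $2\lambda\sigma^2S_m(s)$, as processes in $s$. So the average of $\Theta_n$ over the $k$ orderings converges in law to an average of $k$ conditionally i.i.d. vectors with conditional mean $\delta(X)$. That average tends to $\delta(X)$ as $k\to\infty$.

It remains to replace $k$ orderings by all orderings. Since $x_i$ has a density, there is $a>0$ with $P(|u^\top x_i|\le a)\le1/8$ for all unit vectors $u$. By the uniform law of large numbers over slabs, with probability tending to one no such slab contains more than $n/4$ observations. On this event every training Gram matrix is at least $(a^2n/4)I_p$. Then $|\Theta_n(\pi)|$ is bounded, for all $\pi$, by a constant times $1+|n^{-1/2}\sum_{\rm train}x_i\epsilon_i|$.

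The average of $|\Theta_n(\pi)|^2$ over all orderings is therefore $O_P(1)$. Given the data, the $k$-ordering average differs from the full average by at most $O_P(1)/k$ in mean square. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎
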